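\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{assum}{\bf Assumption}
\newtheorem{prop}{\bf Proposition}
\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fb}{\mathfrak{U}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Lyapunov Event-triggered Control with Finitely Many Events and a Known Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control Lyapunov function (CLF) certifies a convergence rate for a continuous-time feedback. Existing event-triggered designs keep this rate, with a positive dwell time, under input-to-state stability or non-degeneracy conditions, and in general they update the input forever. We show that finitely many updates suffice for a broad class of exactly known, undisturbed plants. Suppose that the plant, which may be non-affine, is $C^1$ in the state, that the feedback is locally bounded and continuous at the equilibrium, and that the CLF certifies exponential decay of the state. Then every smaller exponent is attained with finitely many events. Their number and the dwell time are bounded uniformly on any prescribed compact set of initial states, and the Lyapunov inequality is kept, up to a factor arbitrarily close to one, until the state enters an arbitrarily small ball. Slower CLF rates are covered when the open-loop equilibrium is hyperbolic. For finite-time CLFs the feedback need only be locally bounded, and the origin is reached exactly. If the input set is convex, a static, periodically sampled feedback gives the same results. For analytic plants, open-loop stabilizability by small controls can replace the CLF, and the best exponent attainable by such controls, if positive, is either infinite or the decay rate of an open-loop mode. Polynomial examples show that the small ball, the continuity condition and the hyperbolicity condition cannot be dropped.
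\end{abstract}

\section{Introduction}

Since the work of Artstein~\cite{Artstein} and Sontag~\cite{Sontag}, control Lyapunov functions (CLFs) have been a standard way to design a nonlinear feedback together with an estimate of its convergence rate. A digital implementation has to hold the input constant between updates. Under very weak assumptions, fast sampling brings the state to any prescribed neighborhood of the equilibrium~\cite{CLSS,NTK}. Convergence to the equilibrium itself, with a bounded update frequency, is much more delicate. It is known under Lipschitz-type or growth conditions on an exponentially stable loop~\cite{Pro2020,VH} and for classes of homogeneous systems~\cite{Grune}. The global design of~\cite{KK} takes a local sampled-data stabilizer as a hypothesis.

Event-triggered control meets the same difficulty in the proof of a positive \emph{dwell time} between events. Such proofs use input-to-state stability with respect to measurement errors~\cite{Tabuada,OngCortes}, or Sontag's formula for affine plants~\cite{Marchand}. Proskurnikov and Mazo~\cite{PM} asked whether the rate certified by a CLF can always be provided by an event-triggered controller. They proved that it can, up to any factor $\sigma<1$, under a non-degeneracy condition: the closed-loop velocity is bounded by a multiple of the CLF's gradient and makes a uniformly obtuse angle with it. In their setting this forces the velocity to be $O(|x|)$. It thus excludes many of the non-Lipschitz feedbacks used for plants with unstabilizable linearization, and all finite-time feedbacks. The finite-time case and the case of non-smooth CLFs were left open in~\cite{PM}.

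In this paper we replace the non-degeneracy condition by continuity of the feedback at the single point $x=0$, and obtain more than a dwell time. For a plant that is $C^1$ in the state, \emph{any exponential rate of the state, however slow, can be approached with finitely many events}. The controller steers the state exactly onto a strong stable manifold of the unforced plant and then switches off. The linearization may be unstabilizable, and the origin need not be reachable. Sub-exponential CLF rates are also covered, unless the open-loop Jacobian has an eigenvalue on the imaginary axis. In that remaining case we show that convergence with a positive dwell time can be impossible. The same construction gives exact, Zeno-free convergence for finite-time CLFs with locally bounded feedback. For analytic plants we need no CLF, smooth or otherwise, but only a family of open-loop trajectories converging under small controls.

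These results have a price. The design uses the exact model, and it gives up the differential inequality for the CLF inside an arbitrarily small ball. For standard exponential CLFs and for finite-time CLFs, the integrated estimate of~\cite{PM} can be kept for every initial state, but then the dwell time is uniform only away from the origin. An example shows that, in this generality, Lyapunov stability and a dwell time uniform near the origin cannot both accompany convergence.

For linear plants with unconstrained inputs, steering to a stable subspace is a textbook consequence of the Kalman decomposition. The closest nonlinear result known to us is due to Grasse~\cite{Grasse}: for locally bounded $C^1$ systems, small-time local controllability by measurable inputs implies the same property for piecewise constant inputs. For $C^1$ plants, the qualitative part of our finite-time result can be deduced from it. Our principal case is different, since only asymptotic convergence is assumed. The proofs combine Artstein's relaxed feedback~\cite{Artstein}, quadratic cone conditions~\cite{Smith,FS}, Wa\.zewski's retract principle~\cite{Wazewski} and, for analytic plants, the theorems of Nagano~\cite{Nagano} and Krener~\cite{Krener}. Enforcing a bound on the CLF instead of on its derivative is also the idea of~\cite{OngCortes}.

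Section~\ref{sec.prelim} fixes the notation and states the problem. Section~\ref{sec.main} contains the controllers and the main theorems, Section~\ref{sec.ex} gives two examples, and Section~\ref{sec.concl} concludes. The appendices prove the technical lemmas and discuss the main assumption.

\section{Preliminaries and problem setup}\label{sec.prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Zero counts as an imaginary number.

\subsection{CLFs and their convergence rates}

Consider the plant
\begin{equation}\label{eq.syst}
\dot x(t)=F(x(t),u(t)),\qquad x(t)\in\R^d,\quad u(t)\in U\subseteq\R^m.
\end{equation}
The following assumption is in force throughout.
\begin{assum}\label{ass.F}
The set $U$ is closed, $0\in U$ and $F(0,0)=0$. The map $F$ is continuous. On each bounded subset of $\R^d\times U$ it is Lipschitz in $x$, uniformly in $u$.
\end{assum}

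We use the notion of CLF from~\cite{PM}, with a locally bounded feedback.
\begin{defn}
Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and positive on $(0,\infty)$. A positive definite, radially unbounded $C^1$ function $V$ is a \emph{$\gamma$-stabilizing CLF} if there is a locally bounded map $\fb:\R^d\to U$ with $\fb(0)=0$ such that
\begin{equation}\label{eq.clf}
W(x,\fb(x))\le-\gamma(V(x))\quad\forall x,\qquad\text{where } W(x,u)=V'(x)F(x,u).
\end{equation}
\end{defn}

Put
\[
\Gamma(v)=\int_1^v\frac{ds}{\gamma(s)},\qquad \underline\Gamma=\lim_{v\to0}\Gamma(v),\qquad
\beta(v,t)=\Gamma^{-1}(\Gamma(v)-t),
\]
with $\Gamma^{-1}(s)=0$ for $s\le\underline\Gamma$ and $\beta(0,t)=0$. For $\sigma\in(0,1]$, the inequality
\begin{equation}\label{eq.lyap}
W(x(t),u(t))\le-\sigma\gamma(V(x(t)))
\end{equation}
along a solution implies, by comparison, that
\begin{equation}\label{eq.env}
V(x(t))\le\beta(V(x(0)),\sigma t).
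\end{equation}
To express this bound in terms of the state, let
\[
r(v)=\max\{|x|:V(x)\le v\},\qquad
\lambda=\liminf_{t\to\infty}\frac{-\ln r(\beta(1,t))}{t}\in[0,\infty].
\]
We call $\lambda$ the \emph{exponent certified by the CLF}. If $\gamma(v)=\varkappa v$ and $V(x)\ge c|x|^p$ near $0$, with $\varkappa,c,p>0$, then $\lambda\ge\varkappa/p$. No matching upper bound on $V$ is needed, so weighted homogeneous CLFs are included. If $\underline\Gamma>-\infty$, we speak of a \emph{finite-time CLF}; in this case $\lambda=\infty$.

\subsection{Problem setup}

An event-triggered controller holds the input constant between events $0=t_0<t_1<\cdots$, and chooses the events and the input values from the past of the solution. We call an input \emph{$(N,\tau)$-finite} if it has at most $N$ events, consecutive events are at least $\tau$ apart, and it equals $0$ after the last event. An \emph{$h$-grid input} is one that is constant on every cell $[kh,(k+1)h)$.

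\textbf{Problem.} Given a $\gamma$-stabilizing CLF and a compact set $\mathcal K$, find $N$, $\tau>0$ and a controller that produces an $(N,\tau)$-finite input for every $x(0)\in\mathcal K$ and drives the state to $0$ at a rate arbitrarily close to the certified one.

Let $\mu\ge0$ be the desired exponent. We solve the problem under the following assumption.
\begin{assum}\label{ass.main}
A $\gamma$-stabilizing CLF is given, and one of two conditions holds.
\begin{enumerate}
\item[(a)] The derivative $F'_x$ exists and is continuous near $(0,0)$, and $\fb(x)\to0$ as $x\to0$. Moreover, either $0<\mu<\lambda$, or $\mu=0$ and $A=F'_x(0,0)$ has no imaginary eigenvalues.
\item[(b)] $\underline\Gamma>-\infty$.
\end{enumerate}
\end{assum}

Continuity of $\fb$ at $0$ is a rate-preserving version of the small control property~\cite{Sontag}. Whenever $A$ is defined, we denote the next open-loop decay rate above $\mu$ by
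\[
\mu^+=\min\{-\mathrm{Re}\,s:\ s\in\mathrm{spec}\,A,\ -\mathrm{Re}\,s>\mu\},\qquad \min\emptyset=\infty.
\]

\section{Event-Triggered and Periodic Controllers with Finitely Many Events}\label{sec.main}

\subsection{The control algorithm}

Fix $\sigma\in(0,1)$ and $R>\max_{\mathcal K}V$. The algorithm has two phases, separated by a level $\delta\in(0,R)$.

The \emph{descent phase} is the algorithm of~\cite{PM} with a stopping rule. As long as $V(x(t_n))>\delta$, set $u_n=\fb(x(t_n))$ and
\begin{equation}\label{eq.alg}
t_{n+1}=\inf\{t\ge t_n+h_0:\ W(x(t),u_n)\ge-\sigma\gamma(V(x(t)))\ \text{ or }\ V(x(t))\le\delta\}.
\end{equation}
Let $t_*$ be the first event at which $V\le\delta$. At $t_*$ the \emph{terminal phase} begins: the controller computes a finite list of input values and durations from $x(t_*)$, executes it, and then sets $u=0$.

The descent phase is easy to analyze, since it stays away from the origin. Denote
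\[
\vartheta(v)=\sigma^{-1}(\Gamma(R)-\Gamma(v)),\qquad 0<v\le R.
\]
\begin{prop}\label{prop.descent}
There is $h_0\in(0,1]$ such that, whenever $V(x(0))\le R$, the rule~\eqref{eq.alg} ensures~\eqref{eq.lyap} on $[0,t_*)$ and $t_*\le\vartheta(\delta)+1$. The same holds for the rule $t_{n+1}=t_n+h$ with $0<h\le h_0$.
\end{prop}
\begin{IEEEproof}
Let $U_R$ be the closure of $\fb(\{V\le R\})$. On the compact set $\{V\le R+1\}\times U_R$, the map $F$ is bounded and $W+\sigma\gamma\circ V$ is uniformly continuous. At the points $(x,\fb(x))$ with $\delta\le V(x)\le R$, the latter function is at most $-(1-\sigma)\min_{[\delta,R]}\gamma<0$. It therefore stays negative along the solution with frozen input on an interval $[0,h_0]$ independent of $x$. So both rules give~\eqref{eq.lyap} before $t_*$. By~\eqref{eq.env}, the set $\{V\le\delta\}$ is reached by the time $\vartheta(\delta)$, and an event occurs at most $h_0$ later.
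\end{IEEEproof}

\subsection{The behavior of solutions near the equilibrium}

Near the origin, the difference of two solutions with the same input splits into a part that decays faster than $e^{-\mu t}$ and a part that does not. We express this by a quadratic inequality of the type used in~\cite{Smith,FS}.
\begin{defn}
The \emph{cone condition} holds for $\mu\ge0$ if there are numbers $r_0,r_1>0$, a linear projection $\pi$ with range $E$, and a quadratic form
\[
Q(e)=e^\top Pe=Q_+(\pi e)-Q_-(e-\pi e),\qquad P=P^\top,
\]
with $Q_+$ positive definite on $E$ and $Q_-$ positive definite on $\ker\pi$, such that
\begin{equation}\label{eq.cone}
2(x-y)^\top P\,[F(x,u)-F(y,u)+\mu(x-y)]\ge|x-y|^2
\end{equation}
for all $|x|,|y|\le r_0$ and all $u\in U_0=\{u\in U:|u|\le r_1\}$.
\end{defn}

\begin{prop}\label{prop.cone}
The cone condition holds in each of the following situations.
\begin{enumerate}
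\item[(i)] $F'_x$ is continuous near $(0,0)$ and $A+\mu I$ has no imaginary eigenvalues. Here $\pi$ is the spectral projection of $A$ for the half-plane $\mathrm{Re}\,s>-\mu$.
\item[(ii)] $r_0,r_1$ are arbitrary and $\mu\ge L+1/2$, where $L$ is a Lipschitz constant of $F$ in $x$ on $\{|x|\le r_0\}\times U_0$. Here $P=\pi=I$.
\end{enumerate}
Furthermore, let $x(t)$ solve $\dot x=F(x,0)$ on $[0,\infty)$, with $|x(t)|\le r_0$ and $e^{\mu t}x(t)\to0$. If $\pi=I$, then $x\equiv0$. In situation~(i), $x(t)=O(e^{-\nu t})$ for every $\nu<\mu^+$.
\end{prop}
\begin{IEEEproof}
Statement (ii) is immediate. For (i), let $\hat A=A+\mu I$ and
\begin{equation}\label{eq.Q}
Q(e)=4\int_0^\infty\Big(|e^{-\hat At}\pi e|^2-|e^{\hat At}(I-\pi)e|^2\Big)dt.
\end{equation}
Then $2e^\top P\hat Ae=4|\pi e|^2+4|e-\pi e|^2\ge2|e|^2$. By continuity, $2e^\top P(F'_x(x,u)+\mu I)e\ge|e|^2$ for small $(x,u)$. Integration along the segment from $y$ to $x$ gives~\eqref{eq.cone}.

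For the last claims, \eqref{eq.cone} with $y=0$ and $u=0$ shows that $Q(e^{\mu t}x(t))$ is non-decreasing. Its limit is $0$, so $Q(x(t))\le0$. Hence $|x|\le\mathrm{const}\cdot|x^-|$, where $x^-=(I-\pi)x$. If $\pi=I$, this gives $x\equiv0$. In situation (i) it gives $\dot x^-=Ax^-+o(|x^-|)$. The eigenvalues of $A$ on $\ker\pi$ have real parts at most $-\mu^+$, and the estimate follows.
\end{IEEEproof}

The next lemma is the central step. It takes a family of solutions that come close to the origin at a time $T$, and produces a nearby solution that converges with no control after $T$. The family must allow the initial error to sweep a disk in the slow subspace $E$.

\begin{lemma}\label{lem.shoot}
Let the cone condition hold. There are constants $\theta\in(0,1)$ and $C\ge3$ with the following property. Let $\rho,T>0$ and $D=\{\xi\in E:|\xi|\le\rho\}$. Suppose that each $\xi\in D$ is assigned a point $a_\xi$, a measurable input $w_\xi:[0,\infty)\to U_0$ vanishing for $t\ge T$, and a solution $z_\xi$ of~\eqref{eq.syst} on $[0,T]$ with input $w_\xi$. Suppose that $a_\xi$, $z_\xi(0)$ and $w_\xi\in L^1$ are continuous in $\xi$, and that
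\begin{equation}\label{eq.shoot}
|a_\xi-z_\xi(0)-\xi|\le\theta\rho,\qquad
e^{\mu T}|z_\xi(T)|\le\theta\rho,\qquad
\max_{[0,T]}|z_\xi|+C\rho<r_0 .
\end{equation}
Put $z_\xi(t)=0$ for $t>T$. Then for some $\xi\in D$ the solution with $x(0)=a_\xi$ and input $w_\xi$ is forward complete and satisfies
\begin{equation}\label{eq.shadow}
|x(t)-z_\xi(t)|\le C\rho e^{-\mu t}\quad\forall t\ge0,\qquad e^{\mu t}x(t)\xrightarrow[t\to\infty]{}0.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app.proofs}. What matters is that $\theta$ and $C$ do not depend on $T$ or on how fast the inputs switch.

\subsection{Finiteness of the number of events}

In the next two lemmas we suppose that the cone condition holds and that
\begin{equation}\label{eq.ready}
\fb(x)\in U_0\ \text{ for }|x|\le r_0,\qquad
e^{\mu t}r(\beta(v,\sigma t))\xrightarrow[t\to\infty]{}0\ \text{ for all }v>0.
\end{equation}
Although $\fb$ may be discontinuous, the smoothness of $V$ yields a continuous family of piecewise constant inputs.

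\begin{lemma}\label{lem.family}
Let $v,T,\eta>0$ and $r(v)\le r_0$. There are $N$, $\tau>0$ and $(N,\tau)$-finite inputs $w_y$, defined for $V(y)\le v$, with the following properties. They take values in $U_0$, vanish for $t\ge T$ and depend continuously on $y$ in $L^1$. The solution $z_y$ starting at $y$ with input $w_y$ satisfies
\[
|z_y(t)|\le r(\beta(v,\sigma t))+\eta,\qquad 0\le t\le T.
\]
If $U$ is convex, then for every sufficiently small $h$ there is a family of $h$-grid inputs with the same properties.
\end{lemma}

This lemma is also proved in Appendix~\ref{app.proofs}. The terminal phase applies to the plant the input $w_y$ designed for a suitably chosen \emph{fictitious} initial state $y$, close to the true one. Denote
\[
b(v)=\sup_{t\ge0}e^{\mu t}r(\beta(v,\sigma t))\ge r(v).
\]

\begin{lemma}\label{lem.term}
Let $0<\delta<v$ and $2b(v)\le r_0$. There are $T,N,\tau>0$ such that every initial state $a$ with $V(a)\le\delta$ admits an $(N,\tau)$-finite input, with values in $U_0$ and vanishing for $t\ge T$, for which
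\begin{equation}\label{eq.term}
|x(t)|\le2b(v)e^{-\mu t}\quad\forall t\ge0,\qquad e^{\mu t}x(t)\to0 .
\end{equation}
If $\underline\Gamma>-\infty$, one can take $T=(\Gamma(v)-\underline\Gamma)/\sigma$. If $U$ is convex, $h$-grid inputs can be used instead, for all $h$ below a positive bound independent of $a$.
\end{lemma}
\begin{IEEEproof}
Choose $\rho>0$ so that $C\rho\le b(v)/2$ and the closed $\rho$-neighborhood of $\{V\le\delta\}$ lies in $\{V\le v\}$. By~\eqref{eq.ready}, there is $T>0$ with $e^{\mu T}r(\beta(v,\sigma T))\le\theta\rho/2$. In the finite-time case the stated value of $T$ makes the left-hand side zero. Apply Lemma~\ref{lem.family} with $\eta=\theta\rho e^{-\mu T}/2$. Then
\[
e^{\mu T}|z_y(T)|\le\theta\rho,\qquad |z_y(t)|\le(b(v)+\theta\rho/2)e^{-\mu t}\quad\text{on }[0,T].
\]
To $\xi\in D$ assign the point $a_\xi=a$ and the pair $w_y,z_y$ with $y=a-\xi$. The first expression in~\eqref{eq.shoot} vanishes, and $b(v)+\theta\rho/2+C\rho<2b(v)\le r_0$. So Lemma~\ref{lem.shoot} applies, and~\eqref{eq.shadow} gives~\eqref{eq.term}.
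\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{ass.F} and~\ref{ass.main} hold. For any $\sigma\in(0,1)$, $\eps>0$ and compact set $\mathcal K\subset\R^d$, there are $N$, $\tau>0$ and an event-triggered controller such that every solution starting in $\mathcal K$ is forward complete and has the following properties.
\begin{enumerate}
\item Its input is $(N,\tau)$-finite.
\item There is an event $t_*$ such that~\eqref{eq.lyap} holds on $[0,t_*)$ and
\begin{equation}\label{eq.tail}
|x(t)|\le\eps e^{-\mu t}\qquad\forall t\ge t_*.
\end{equation}
\item In case (a), $x(t)=O(e^{-\nu t})$ for every $\nu<\mu^+$; if $\mu^+=\infty$, the state is $0$ after the last event. In case (b), $x(t)=0$ for $t\ge t_*+\eps$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first arrange the cone condition and~\eqref{eq.ready}. Increasing $\sigma$ or $\mu$ only strengthens property 2).

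In case (a) with $\mu>0$, increase $\mu$ slightly, if necessary, so that $A+\mu I$ has no imaginary eigenvalues, keeping $\mu<\lambda$ and the value of $\mu^+$. Then increase $\sigma<1$ so that $\mu<\sigma\lambda$. Since $\beta(v,t)=\beta(1,t-\Gamma(v))$ for large $t$, the limit in~\eqref{eq.ready} follows from the definition of $\lambda$. For $\mu=0$ this limit is obvious. In both situations use Proposition~\ref{prop.cone}(i), and decrease $r_0$ so that $\fb(x)\in U_0$ for $|x|\le r_0$.

In case (b), take $r_0=1$ and $r_1>\sup_{|x|\le1}|\fb(x)|$, and increase $\mu$ until Proposition~\ref{prop.cone}(ii) applies. The limit in~\eqref{eq.ready} holds because $\beta(v,\sigma t)=0$ for large $t$.

We may assume that $\eps\le r_0$. The identity $\beta(v,\sigma t)=\beta(R,\sigma(t+\vartheta(v)))$ gives
\[
e^{\mu\vartheta(v)}b(v)=\sup_{t\ge\vartheta(v)}e^{\mu t}r(\beta(R,\sigma t))\xrightarrow[v\to0]{}0.
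\]
Indeed, if $\underline\Gamma=-\infty$, then $\vartheta(v)\to\infty$ and~\eqref{eq.ready} applies. Otherwise the supremum is at most $r(v)e^{\mu(\Gamma(R)-\underline\Gamma)/\sigma}$. Choose $v\in(0,R)$ and then $\delta\in(0,v)$ so that
\begin{equation}\label{eq.choice}
2b(v)e^{\mu(\vartheta(v)+2)}\le\eps,\qquad\vartheta(\delta)\le\vartheta(v)+1.
\end{equation}
In case (b), require also that $(\Gamma(v)-\underline\Gamma)/\sigma\le\eps$.

Run the descent phase~\eqref{eq.alg}, and from $t_*$ on apply the input given by Lemma~\ref{lem.term} for $a=x(t_*)$. By Proposition~\ref{prop.descent}, inequality~\eqref{eq.lyap} holds before $t_*\le\vartheta(v)+2$, and the events up to $t_*$ are at least $h_0$ apart. Together with Lemma~\ref{lem.term}, this proves 1). For $t\ge t_*$, \eqref{eq.term} and~\eqref{eq.choice} give
\[
|x(t)|\le2b(v)e^{\mu t_*}e^{-\mu t}\le\eps e^{-\mu t},
\]
which proves 2). Property 3) follows from Proposition~\ref{prop.cone}, applied after the last event. Note that $\pi=I$ both in case (b) and when $\mu^+=\infty$.
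\end{IEEEproof}

In particular, when $A$ is hyperbolic in case (a), the controller gives exponential convergence however slow the rate $\gamma$ is. For the two most common types of CLF, the theorem also yields the estimate~\eqref{eq.env}.

\begin{corollary}\label{cor.env}
Let $V$ be a $\gamma$-stabilizing CLF of one of the following types:
\begin{itemize}
\item $\gamma(v)=\varkappa v$ and $c_1|x|^p\le V(x)\le c_2|x|^p$ near $0$ with positive constants, $F'_x$ is continuous near $(0,0)$, and $\fb$ is continuous at $0$;
\item $\underline\Gamma>-\infty$.
\end{itemize}
For any $\sigma\in(0,1)$, $v_0>0$ and compact $\mathcal K$, there are $N$, $\tau>0$ and a controller with $(N,\tau)$-finite inputs such that
\begin{equation}\label{eq.env0}
V(x(t))\le\beta\big(\max\{V(x(0)),v_0\},\sigma t\big)\qquad\forall t\ge0,\ x(0)\in\mathcal K.
\end{equation}
There is also a controller that ensures~\eqref{eq.env} for all $t\ge0$ and all $x(0)\in\R^d$, with finitely many events on each solution. For this controller $N$ and $\tau$ are uniform on compact subsets of $\R^d\setminus\{0\}$.
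\end{corollary}
\begin{IEEEproof}
Only $t\ge t_*$ needs attention. For the first type, take $\mu=\sigma\varkappa/p<\lambda$ and a small $\eps$ with $c_2\eps^p\le v_0$. Then~\eqref{eq.tail} gives $V(x(t))\le v_0e^{-\sigma\varkappa t}$.

For the second type, apply Theorem~\ref{thm.main} with some $\sigma_1\in(\sigma,1)$. Let $S(v)=\Gamma(v)-\underline\Gamma$ and $\bar v=\max\{V(x(0)),v_0\}$, so that $t_*\le S(\bar v)/\sigma_1$. For $t\le t_*+\eps$,
\[
S(\bar v)-\sigma t\ge(1-\sigma/\sigma_1)S(v_0)-\eps .
\]
For all small $\eps$, the right-hand side of~\eqref{eq.env0} is therefore bounded below on $[t_*,t_*+\eps]$ by a positive constant independent of $\eps$ and $x(0)$. The left-hand side is at most $\max_{|x|\le\eps}V(x)$ there and vanishes afterwards. So~\eqref{eq.env0} holds for small $\eps$.

Finally, if $2^j\le V(x(0))<2^{j+1}$, $j\in\mathbb Z$, use the controller for $v_0=2^j$ and $\mathcal K=\{V\le2^{j+1}\}$. If $x(0)=0$, use $u\equiv0$.
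\end{IEEEproof}

\subsection{Static feedback with periodic sampling}

The controller of Theorem~\ref{thm.main} stores a list of inputs and switches at state-dependent instants. For convex $U$ neither feature is necessary. It suffices to modify $\fb$ in a small ball and to sample periodically.

\begin{theorem}\label{thm.periodic}
Let the assumptions of Theorem~\ref{thm.main} hold and let $U$ be convex. For any $\sigma\in(0,1)$, $\eps>0$ and compact $\mathcal K$, there are $h_1,\bar T>0$ with the following property. For each $h\in(0,h_1]$ there is a map $\fb_h:\R^d\to U$, equal to $\fb$ for $|x|>\eps$, such that under the control
\[
u(t)=\fb_h(x(kh)),\qquad t\in[kh,(k+1)h),
\]
every solution starting in $\mathcal K$ has properties 2) and 3) of Theorem~\ref{thm.main}, and $u(t)=0$ for $t\ge\bar T$.
\end{theorem}
\begin{IEEEproof}
Keep the parameters from the proof of Theorem~\ref{thm.main}. Let $h_1\le h_0$ be small enough for the grid version of Lemma~\ref{lem.term}, and let $n=\lfloor T/h\rfloor$. A grid input that vanishes for $t\ge T$ vanishes for $t\ge nh$.

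For $j=0,\ldots,n$, let $Y_j$ be the set of initial states for which some $h$-grid input, with values in $U_0$ and vanishing for $t\ge(n-j)h$, gives
\[
|x(t)|\le2b(v)e^{-\mu(t+jh)}\quad\forall t\ge0,\qquad e^{\mu t}x(t)\to0.
\]
By Lemma~\ref{lem.term}, $Y_0\supseteq\{V\le\delta\}$. By~\eqref{eq.choice}, $Y=\bigcup_jY_j$ lies in the ball $|x|\le\eps$. Put $\fb_h=\fb$ outside $Y$. For $x\in Y$, take the largest $j$ with $x\in Y_j$, choose a corresponding input, and let $\fb_h(x)$ be its first value. One step of this feedback takes $x$ into $Y_{j+1}$ if $j<n$. On $Y_n$ the feedback is zero, and one step leads to $Y_n$ again.

Let $t_*$ be the first sampling instant with $x(t_*)\in Y$. By Proposition~\ref{prop.descent}, \eqref{eq.lyap} holds before $t_*$ and $t_*\le\vartheta(v)+2$. At time $t_*+kh$, the largest index is at least $\min\{k,n\}$. Hence $|x(t)|\le2b(v)e^{-\mu(t-t_*)}$ on each of the first $n$ cells after $t_*$, and also afterwards, by the definition of $Y_n$. This gives~\eqref{eq.tail}. The input vanishes after $t_*+nh\le\bar T:=\vartheta(v)+2+T$, and Proposition~\ref{prop.cone} gives property 3).
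\end{IEEEproof}

\subsection{Analytic plants without a smooth CLF}

Many plants, such as nonholonomic ones, have no smooth CLF. For analytic plants it is enough to know a family of converging trajectories, which may come from a non-smooth CLF or from any other design.

\begin{defn}
Let $G\ni0$ be open and $\mu\ge0$. The plant is \emph{$\mu$-stabilizable by small controls} on $G$ if each $y\in G$ can be assigned a bounded measurable input $\bar u_y$, whose solution $\bar x_y$ starts at $y$, so that
\[
e^{\mu t}|\bar x_y(t)|+|\bar u_y(t)|\xrightarrow[t\to\infty]{}0\quad\forall y\in G,\qquad
\sup_{t\ge0}\big(|\bar x_y(t)|+|\bar u_y(t)|\big)\xrightarrow[y\to0]{}0 .
\]
\end{defn}

No continuity in $y\ne0$ and no uniformity of the convergence are required.

\begin{assum}\label{ass.an}
Each field $F(\cdot,u)$ is real analytic, $F'_x$ is continuous in $(x,u)$, and $A+\mu I$ has no imaginary eigenvalues. The plant is $\mu$-stabilizable by small controls on $G$.
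\end{assum}

Let $\Lie$ be the Lie algebra generated by the fields $F(\cdot,u)$, $u\in U$, and let $\Lie(x)=\{Y(x):Y\in\Lie\}$. We use two classical facts.
\begin{itemize}
\item (Nagano~\cite{Nagano}.) The state space is partitioned into immersed analytic submanifolds, called leaves, whose tangent space at each point $x$ is $\Lie(x)$. The flows of fields in $\Lie$ preserve each leaf.
\item (Krener~\cite{Krener}, applied on a leaf.) Given $x$, let $k=\dim\Lie(x)$. There are $u_1,\ldots,u_k\in U$ and arbitrarily small positive durations $s^0=(s^0_1,\ldots,s^0_k)$ such that the end point $\varphi(s,x)$, obtained by applying each $u_i$ for time $s_i$ in turn, has rank $k$ in $s$ at $s^0$. The trajectory can be kept in any prescribed neighborhood of $x$.
\end{itemize}

We do not assume a rank condition. The part of it that we need is automatic.
\begin{lemma}\label{lem.lie}
Under Assumption~\ref{ass.an}, the spectral subspace $E$ of $A$ for $\mathrm{Re}\,s>-\mu$ is contained in $\Lie(0)$.
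\end{lemma}

The proof is in Appendix~\ref{app.proofs}.

\begin{theorem}\label{thm.an}
Let Assumptions~\ref{ass.F} and~\ref{ass.an} hold. For any $\eps>0$ and compact $\mathcal K\subset G$, there are $N$ and $\tau>0$ such that each $x(0)\in\mathcal K$ admits an $(N,\tau)$-finite input with the following properties.
\begin{enumerate}
\item For some $y\in G$ and $t_*\in[0,\eps]$, one has $|x(t)-y|\le\eps$ on $[0,t_*]$ and
\[
|x(t_*+t)-\bar x_y(t)|\le\eps e^{-\mu t}\qquad\forall t\ge0.
\]
\item $x(t)=O(e^{-\nu t})$ for every $\nu<\mu^+$. If $\mu^+=\infty$, the state is $0$ after the last event.
\end{enumerate}
If $U$ is convex, then for every sufficiently small $h$ these properties are achieved on $\mathcal K$ by $h$-grid inputs that vanish after a fixed time.
\end{theorem}
\begin{IEEEproof}
By compactness, it suffices to treat a neighborhood of one point $x_0\in\mathcal K$. Take the cone condition from Proposition~\ref{prop.cone}(i). We will sweep the disk of Lemma~\ref{lem.shoot} by varying the durations of a short initial manoeuvre.

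\emph{Step 1: the manoeuvre.} Choose Krener's manoeuvre at $x_0$, of total duration less than $\eps/2$, inside $G$ and within distance $\eps/3$ of $x_0$. Let $y=\varphi(s^0,x_0)$. The range of $\varphi'_s(s^0,x_0)$ is $\Lie(y)$. By Lemma~\ref{lem.lie}, there is a linear map $E\ni\xi\mapsto Y_\xi\in\Lie$ with $Y_\xi(0)=\xi$. Fix $T_0>1$ so large that $\bar u_y(t)\in U_0$ and $|\bar x_y(t)|\le r_0/2$ for $t\ge T_0-1$, and that the point $q=\bar x_y(T_0)$ satisfies
\[
|Y_\xi(q)-\xi|\le\theta|\xi|/4\qquad\forall\xi\in E.
\]

\emph{Step 2: the disk.} Let $\Phi$ be the flow map over $[0,T_0]$ for the input $\bar u_y$. It is a $C^1$ diffeomorphism near $y$. We claim that $\Phi'(y)^{-1}Y(\Phi(y))\in\Lie(y)$ for every $Y\in\Lie$. For piecewise constant inputs this holds because their flows preserve leaves. In general, approximate $\bar u_y$ in $L^1$ by uniformly bounded piecewise constant inputs. Their flow maps and the derivatives of these maps converge at $y$, and $\Lie(y)$ is closed. This proves the claim.

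Hence there is a linear map $S:E\to\R^k$ such that the derivative of $\xi\mapsto\Phi(\varphi(s^0+S\xi,x_0))$ at $0$ is $\xi\mapsto Y_\xi(q)$. For all small $\rho$ we obtain
\begin{equation}\label{eq.disk}
|\Phi(\varphi(s^0+S\xi,x_0))-q-\xi|\le\theta\rho/2\qquad\forall\xi\in D.
\end{equation}
Fix such a $\rho$ with $(C+1)\rho<\min\{r_0/2,\eps e^{-\mu T_0}\}$. Take it small enough that, for $\xi\in D$, the durations $s^0+S\xi$ lie between $s^0/2$ and $2s^0$, the manoeuvres stay within $3\eps/4$ of $y$, and their continuations under $\bar u_y$ stay within $\eps e^{-\mu T_0}/2$ of $\bar x_y$ for time $T_0$. Then fix $T>0$ with
\begin{equation}\label{eq.late}
e^{\mu t}|\bar x_y(T_0+t)|\le\theta\rho/2\qquad\forall t\ge T.
\end{equation}

\emph{Step 3: shooting.} Approximate $\bar u_y$ in $L^1[0,T_0+T]$ by a piecewise constant input $w$, with values in a fixed bounded subset of $U$. We can require that $w(t)\in U_0$ for $t\ge T_0-1$ and that $w$ vanishes from some time before $T_0+T$ on. For an initial state $x(0)$ near $x_0$, apply the manoeuvre with durations $s^0+S\xi$, which ends at a time $t_*(\xi)\le\eps$, followed by $w$. Let $a_\xi$ be the state at time $t_*(\xi)+T_0$, let $w_\xi$ be the rest of the input, and let $z_\xi$ be the solution starting at $q$ with input $w_\xi$.

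If the approximation is good enough and $x(0)$ is close enough to $x_0$, then the estimates of property 1) hold up to time $t_*(\xi)+T_0$. Also, by~\eqref{eq.disk} and continuous dependence,
\[
|a_\xi-q-\xi|\le\theta\rho,\qquad
|z_\xi(t)-\bar x_y(T_0+t)|\le\theta\rho e^{-\mu T}/2\quad\text{on }[0,T].
\]
With~\eqref{eq.late}, these bounds imply~\eqref{eq.shoot}. For the $\xi$ given by Lemma~\ref{lem.shoot},
\[
|x(t_*+T_0+t)-\bar x_y(T_0+t)|\le(C+1)\rho e^{-\mu t}\le\eps e^{-\mu(T_0+t)}\qquad\forall t\ge0.
\]
This proves 1), and Proposition~\ref{prop.cone} gives 2). The number of events and their spacing are bounded in terms of $s^0$ and $w$ only.

For convex $U$, replace each input of Step 3 by its averages over the grid cells before defining $a_\xi,w_\xi,z_\xi$. This changes the input on a set of measure $O(h)$ and preserves continuity in $\xi$. For small $h$, the input $w_\xi$ still takes values in $U_0$ and vanishes for $t\ge T$, so the same argument applies.
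\end{IEEEproof}

For $\mu=0$ the theorem concerns analytic plants with a hyperbolic open-loop equilibrium. If such a plant is asymptotically controllable by small controls, it can be driven to the origin exponentially with finitely many switches. More generally, the attainable exponents are rigid.

\begin{corollary}\label{cor.rigid}
Let Assumption~\ref{ass.F} hold, let each $F(\cdot,u)$ be analytic and let $F'_x$ be continuous. Let $\lambda^*$ be the supremum of those $\mu$ for which the plant is $\mu$-stabilizable by small controls on $G$, and suppose that $\lambda^*>0$. Then exactly one of the following holds:
\begin{itemize}
\item $\lambda^*=-\mathrm{Re}\,s$ for an eigenvalue $s$ of $A$;
\item $\lambda^*=\infty$, and every state in $G$ can be steered exactly to $0$ with finitely many switches.
\end{itemize}
The supremum is unchanged if only piecewise constant inputs with finitely many switches are allowed.
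\end{corollary}
\begin{IEEEproof}
Take $\mu\in(0,\lambda^*)$ such that $A+\mu I$ has no imaginary eigenvalues. Theorem~\ref{thm.an} gives each state in $G$ an eventually zero input with finitely many switches and with property 2). These inputs and their solutions can be chosen small near the origin. Indeed, on a small ball $G_j$ around $0$ we have $|\bar x_y|+|\bar u_y|\le1/j$. Apply the theorem with $G_j$ in place of $G$, the input set $\{u\in U:|u|\le1/j\}$, and $\eps=1/j$. On a smaller closed ball this gives $|u(t)|\le1/j$ and $|x(t)|\le2/j$.

So the plant is $\nu$-stabilizable by small controls with finitely many switches for every $\nu\in[0,\mu^+)$. In particular $\mu<\mu^+\le\lambda^*$. Now let $\mu\to\lambda^*$. Since the spectrum is finite, eventually $\mu^+=\lambda^*$, and all the claims follow.
\end{IEEEproof}

\section{Examples}\label{sec.ex}

Both examples have $U=\R$ and $V(x)=|x|^2/2$, and use the following fact. For $k>0$ and $a=\max\{5k,(5k)^{1/3}\}$, one of the values $u\in\{\pm a,\pm a/2\}$ satisfies
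\begin{equation}\label{eq.cubic}
p(u):=x_1u+x_2u^3\le-k\sqrt{x_1^2+x_2^2}.
\end{equation}
Indeed, $3x_1a=8p(a/2)-p(a)$ and $3x_2a^3=4p(a)-8p(a/2)$. With $\bar p=\max\{|p(a)|,|p(a/2)|\}$, we get $|x_1|a\le3\bar p$ and $|x_2|a^3\le4\bar p$. Since $\min\{a,a^3\}=5k$ and $p$ is odd, \eqref{eq.cubic} follows.

\subsection{Exponential convergence with an unstabilizable linearization}

Consider the plant
\[
\dot x_1=u,\qquad\dot x_2=x_2+x_3^2+u^3,\qquad\dot x_3=-x_3.
\]
Its linearization has the uncontrollable eigenvalue $1$, and no state with $x_3\ne0$ can reach the origin. Choosing $u$ by~\eqref{eq.cubic} with $k=2|x|+|x|^2$ gives $W\le-2V$. This feedback is locally bounded and continuous at $0$, and $\lambda=1$.

For this CLF no feedback satisfies the non-degeneracy condition of~\cite{PM}. That condition forces $u=O(|x|)$, and then $W=x_2^2+O(x_2^4)>0$ at small nonzero points $(0,x_2,0)$. In contrast, Theorems~\ref{thm.main} and~\ref{thm.periodic} apply for every $\mu\in(0,1)$, and so does Corollary~\ref{cor.env}. After finitely many events the state lies on the curve $x_1=0$, $x_2=-x_3^2/3$, along which it decays as $O(e^{-t})$ with $u=0$.

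\subsection{Finite-time convergence and unavoidable overshoot}

Consider now
\begin{equation}\label{eq.ex2}
\dot x_1=u,\qquad\dot x_2=x_1^2+u^3.
\end{equation}
The choice $k=|x|^{1/2}+|x|^2$ in~\eqref{eq.cubic} gives $W\le-(2V)^{3/4}$, with a locally bounded feedback that is continuous at $0$. Both cases of Assumption~\ref{ass.main} hold for any $\mu>0$. Thus every state can be brought to rest with finitely many events, within $1/\sigma$ times the certified settling time.

\begin{prop}\label{prop.over}
Let a solution of~\eqref{eq.ex2} with $x_2(0)>0$ converge to $0$ under a piecewise constant input whose events are at least $\tau$ apart. Then $\sup_t|x_1(t)|>\tau^3/24$.
\end{prop}
\begin{IEEEproof}
Suppose that $|x_1|\le\tau^3/24$ at all times. On an interval of length $l\ge\tau$ between two events, $|u|l\le\tau^3/12$, so $|u|\le l^2/12$. As $x_1$ is affine there, $\int x_1^2\,dt\ge u^2l^3/12\ge|u|^3l$. Hence $x_2$ does not decrease from one event to the next. If there is a last event, then $u=0$ after it, because $x_1$ is bounded, and so $\dot x_2\ge0$. In either case $x_2\not\to0$.
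\end{IEEEproof}

The bound does not depend on how small $x(0)$ is. So one cannot keep~\eqref{eq.lyap} for all $t$ in Theorem~\ref{thm.main}, nor take $v_0=0$ in~\eqref{eq.env0}, even if infinitely many events with a uniform dwell time are allowed.

\section{Conclusion}\label{sec.concl}

For plants that are $C^1$ in the state, an exponential rate certified by a CLF with small controls can be approached with finitely many events and a dwell time that is uniform on a prescribed compact set, at the cost of an arbitrarily small overshoot. The same is true of finite-time CLFs with locally bounded feedback. Non-degeneracy, affinity in the input and stabilizability of the linearization play no role. For analytic plants the CLF can be replaced by open-loop stabilizability with small controls, and a positive finite optimal exponent is always the decay rate of an open-loop mode.

These are existence theorems for the nominal model. The terminal input solves a shooting problem of dimension $\dim E$, but we have not estimated its numerical cost or the best values of $N$ and $\tau$. A disturbance will generally push the state off the stable manifold and call for new events. How the event rate should scale with the size of the disturbance remains open.

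\appendices

\section{Proofs of Lemmas~\ref{lem.shoot}, \ref{lem.family} and~\ref{lem.lie}}\label{app.proofs}

We use repeatedly that solutions depend continuously on the initial state and on the input in $L^1$, uniformly on compact time intervals, when the inputs take values in a fixed compact set. This follows from Assumption~\ref{ass.F} and Gronwall's inequality.

\subsection{Proof of Lemma~\ref{lem.shoot}}

\emph{The constants.} Let $L$ be a Lipschitz constant of $F$ in $x$ on $\{|x|\le r_0\}\times U_0$, and let $M=L+\mu+1$. Choose $c>0$ with $Q(\xi)\ge2c|\xi|^2$ on $E$. Choose $\theta\in(0,1)$ so that
\begin{equation}\label{eq.theta}
\|\pi\|\theta<1,\qquad4\|P\|^3M^2\theta^2<c,\qquad
Q(\xi+y)>c\ \text{ for }\xi\in E,\ |\xi|=1,\ |y|\le\theta.
\end{equation}
Put
\[
J=2c+8\|P\|+4\|P\|^2M^2,\qquad C=1+\sqrt{4+(2M+1)J+M^2}.
\]

\emph{The error equation.} Fix $\xi$, and omit it from the notation where possible. Let $\tilde z=z$ on $[0,T]$ and
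\[
\tilde z(t)=e^{-\mu(t-T)}\max\{T+1-t,0\}\,z(T),\qquad t>T.
\]
Let $x$ be the solution starting at $a_\xi$ with input $w$, considered while $|x|<r_0$. The scaled error $\omega(t)=\rho^{-1}e^{\mu t}(x(t)-\tilde z(t))$ satisfies $|\omega(0)|\le2$ and $\dot\omega=g+\Delta$, where
\[
g=\rho^{-1}e^{\mu t}\big[F(x,w)-F(\tilde z,w)+\mu(x-\tilde z)\big],\qquad
\Delta=\rho^{-1}e^{\mu t}\big[F(\tilde z,w)-\dot{\tilde z}\big].
\]
We have $|g|\le M|\omega|$ and, by~\eqref{eq.cone}, $2\omega^\top Pg\ge|\omega|^2$. The term $\Delta$ vanishes outside $[T,T+1]$. On that interval $w=0$, and~\eqref{eq.shoot} gives $|\Delta|\le M\theta$. Hence, almost everywhere,
\begin{equation}\label{eq.diff}
\frac{d}{dt}Q(\omega)\ge\frac12|\omega|^2-2\|P\|^2|\Delta|^2,\qquad
\Big|\frac{d}{dt}|\omega|^2\Big|\le(2M+1)|\omega|^2+|\Delta|^2 .
\end{equation}

\emph{An a priori bound.} Let $s(\xi)\in[0,\infty]$ be the first time at which $Q(\omega)\ge c$. For finite $t$ with $0<t\le s(\xi)$, integration of the first inequality in~\eqref{eq.diff} gives $\int_0^t|\omega|^2\le J$. The second one then gives
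\begin{equation}\label{eq.apriori}
|\omega(t)|\le C-1.
\end{equation}
By the last condition in~\eqref{eq.shoot}, this implies $|x(t)|<r_0-\rho$. So the solution cannot leave the ball up to the time $s(\xi)$.

\emph{The retract argument.} Suppose that $s(\xi)<\infty$ for every $\xi\in D$. Where $Q(\omega)\ge c$ we have $|\omega|^2\ge c/\|P\|$. By~\eqref{eq.theta} and~\eqref{eq.diff}, $Q(\omega)$ is therefore strictly increasing near $s(\xi)$. Thus $Q(\omega)<c$ on $[0,s(\xi))$ and $Q(\omega)>c$ just after $s(\xi)$. Continuous dependence of solutions shows that $s(\cdot)$ is continuous, and so is the map
\[
\Psi:D\to E,\qquad\Psi(\xi)=\pi\,\omega_\xi(s(\xi)).
\]
This map has no zeros, because $Q\le0$ on $\ker\pi$. If $E=\{0\}$, this is already a contradiction. Otherwise let $|\xi|=\rho$. By~\eqref{eq.shoot} and~\eqref{eq.theta}, $s(\xi)=0$ and $|\Psi(\xi)-\xi/\rho|\le\|\pi\|\theta<1$, so $\xi^\top\Psi(\xi)>0$. On the other hand, Brouwer's theorem gives a fixed point of $\xi\mapsto-\rho\Psi(\xi)/|\Psi(\xi)|$. At this point $|\xi|=\rho$ and $\xi^\top\Psi(\xi)<0$, a contradiction.

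Hence $s(\xi)=\infty$ for some $\xi$. The corresponding solution is forward complete and obeys~\eqref{eq.apriori} for all $t$. Since $e^{\mu t}|\tilde z(t)|\le\theta\rho$ for $t>T$, the estimate in~\eqref{eq.shadow} follows. Finally, $|\omega|^2$ and its derivative are integrable on $[0,\infty)$, so $\omega(t)\to0$. As $\tilde z=0$ after $T+1$, this means that $e^{\mu t}x(t)\to0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem.family}}

Choose $v'\in(0,v)$ with $r(v')\le\eta/3$, and let $\Lambda=\{v'\le V\le v\}$. By~\eqref{eq.clf}, \eqref{eq.ready} and compactness, $\Lambda$ is covered by open sets $O_1,\ldots,O_k$ with values $u_1,\ldots,u_k\in U_0$ such that $W(x,u_i)<-\sigma\gamma(V(x))$ on $O_i$. Add $O_0=\R^d\setminus\Lambda$ and $u_0=0$. Take a smooth partition of unity $p_0,\ldots,p_k$ subordinate to this cover of $\R^d$. As in~\cite{Artstein}, consider the locally Lipschitz field
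\[
X(x)=\sum_{i=0}^kp_i(x)F(x,u_i).
\]
It satisfies $V'X<-\sigma\gamma(V)$ on $\Lambda$. Its solution $\zeta_y$ starting at $y\in\{V\le v\}$ therefore obeys $V(\zeta_y(t))\le\max\{\beta(v,\sigma t),v'\}$, and so
\[
|\zeta_y(t)|\le r(\beta(v,\sigma t))+\eta/3.
\]

Divide $[0,T]$ into $n$ equal intervals. On the interval starting at time $s$, let $w_y$ take the values $u_0,\ldots,u_k$ in turn, with $u_i$ occupying the fraction
\[
\Big(1-\frac1n\Big)p_i(\zeta_y(s))+\frac1{n(k+1)}
\]
of its length. Put $w_y=0$ for $t\ge T$. The switching instants are continuous in $y$, and $w_y$ is $(N,\tau)$-finite with $N=n(k+1)+1$ and $\tau=T/(n^2(k+1))$.

The maps $F(\cdot,u_i)$ and $X$ are bounded and Lipschitz on $\{V\le v\}$. Hence the integral of $F(\zeta_y,w_y)-X(\zeta_y)$ over each of the $n$ intervals is $O(n^{-2})$. Its integral over $[0,t]$ is then $O(n^{-1})$, uniformly in $y$ and $t\le T$. By Gronwall's inequality, for large $n$ the solution $z_y$ exists on $[0,T]$ and $|z_y-\zeta_y|\le\eta/3$. Fix such an $n$.

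If $U$ is convex, so is $U_0$. Replace $w_y$ by its average on each grid cell contained in $[0,T]$, and by $0$ on all other cells. The new input takes values in $U_0$, is continuous in $y$, and differs from $w_y$ on at most $N+1$ cells. For small $h$, the solution changes by at most $\eta/3$, uniformly in $y$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem.lie}}

We may assume that $\Lie(0)\ne\R^d$. Choose analytic coordinates $(x',x'')$ centered at $0$ in which a piece of the leaf through $0$ is $\{x''=0\}$. All fields $F(\cdot,u)$ are tangent to it. Near the origin we thus have
\[
\dot x''=B(x,u)x'',
\]
where $B$ is continuous. The subspace $\Lie(0)$ is $A$-invariant, and $B(0,0)$ represents the operator induced by $A$ on $\R^d/\Lie(0)$.

Suppose that $E\not\subseteq\Lie(0)$. Then $B(0,0)+\mu I$ has an eigenvalue with positive real part and no imaginary eigenvalues. Formula~\eqref{eq.Q}, applied to this matrix, gives a quadratic form $\bar Q$ that takes some positive values. Moreover, $\bar Q(e^{\mu t}x''(t))$ is non-decreasing as long as $(x,u)$ stays in a small neighborhood of $(0,0)$. Choose $y$ with $\bar Q(y'')>0$, so close to $0$ that $(\bar x_y,\bar u_y)$ never leaves this neighborhood. Then $\bar Q(e^{\mu t}\bar x''_y(t))\ge\bar Q(y'')>0$ for all $t$. This contradicts $e^{\mu t}\bar x_y(t)\to0$. \hfill$\blacksquare$

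\section{Discussion on Assumption~\ref{ass.main}}\label{app.discuss}

Case (a) restricts both the rate and the feedback. We show that if either restriction is removed, convergence with a positive dwell time can be impossible, even with infinitely many events and any overshoot. In both examples the plant is planar and polynomial, and $V=|x|^2/2$.

\subsection{A sub-exponential rate with imaginary eigenvalues}

Consider
\[
\dot x=\begin{pmatrix}0&-1\\1&0\end{pmatrix}x+\big[(u-x_1)^2-|x|^4\big]x,\qquad u\in\R.
\]
The linear feedback $\fb(x)=x_1$ gives $W=-8V^3$. Here $\lambda=0$ and $A$ has eigenvalues $\pm i$. In polar coordinates $(\varrho,\phi)$,
\[
\dot\phi=1,\qquad\frac{d}{dt}\ln\varrho=(u-\varrho\cos\phi)^2-\varrho^4.
\]
Suppose that a nonzero solution converges to $0$ under an input with dwell time $\tau>0$. Split the time axis into intervals $I$ with lengths in $[\tau,2\tau]$ on which $u$ is constant. On infinitely many of them, $\varrho$ ends lower than it starts.

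On such an interval put $\bar\varrho=\max_I\varrho$. Then $\int_I(u-\varrho\cos\phi)^2dt\le2\tau\bar\varrho^4$. The total variation of $\ln\varrho$ on $I$ is thus at most $4\tau\bar\varrho^4$, so $\bar\varrho-\varrho\le4\tau\bar\varrho^5$ there. It follows that $\|u-\bar\varrho\cos\phi\|_{L^2(I)}=O(\bar\varrho^2)$. However, the $L^2(I)$-distance from $\cos\phi$ to the constants is at least some $c(\tau)>0$, whatever the initial phase. Hence $c(\tau)\bar\varrho\le O(\bar\varrho^2)$, which is impossible as $\bar\varrho\to0$.

\subsection{An exponential rate without small controls}

Consider
\[
\dot x_1=-x_1+u,\qquad\dot x_2=(1-2u^2)x_2,\qquad u\in[-1,1].
\]
For $x\ne0$, let $\fb(x)=-1$ if $x_1\ge0$ and $\fb(x)=1$ otherwise. Then $W\le-2V$, so $\lambda=1$, and $A=\mathrm{diag}(-1,1)$ is hyperbolic. Only the continuity of $\fb$ at $0$ fails.

If $u$ is constant on $[t,t+\tau)$, then $(1-e^{-\tau})u=x_1(t+\tau)-e^{-\tau}x_1(t)$. For an input with dwell time $\tau$, the convergence $x_1(t)\to0$ therefore forces $u(t)\to0$. But then $|x_2(t)|\to\infty$ unless $x_2(0)=0$. So no solution with $x_2(0)\ne0$ converges under an input with a positive dwell time.

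\end{document}
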